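# Limits of the Sublevel Set guarantees for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meilă (2020) uses a linear program to compute a ball around a cluster tree that contains every tree of equal or lower Dasgupta cost. For each tree, this paper determines up to a universal constant factor the smallest radius that any data set can produce. The ball always contains a caterpillar. If the tree has at least 256 leaves and begins with three rounds of even splits, the ball contains every tree, whatever the data. The same results hold for the semidefinite relaxation of Charikar and Chatziafratis (2017).

## 1 Introduction

Dasgupta (2016) posed hierarchical clustering as the minimization of a loss over trees. Roy and Pokutta (2016) relaxed this problem to a Linear Program (LP), and Charikar and Chatziafratis (2017) to a Semidefinite Program (SDP). The *Sublevel Set (SS)* method (Meilă, 2018; Meilă and Zhang, 2021) uses such relaxations to validate a clustering that has already been found. Its hierarchical version (Meilă, 2020) takes similarities $S$ and a tree $X$, and returns a radius $\epsilon$ such that all trees at least as good as $X$ lie within distance $\epsilon$ of it. This ball is the *optimality interval (OI)*. That paper leaves open how small $\epsilon$ must be for the guarantee to be informative.

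Here we determine how small $\epsilon$ can be. The answer depends on how far $X$ departs from a *caterpillar*, a tree that splits off one point at a time.

**Theorem 1 (Informal Limitation Theorem).** *Each tree $X$ has an explicit index $\Psi(X)$, which vanishes only for caterpillars. Every data set gives $\epsilon\ge\frac25\Psi(X)$, and some data set gives $\epsilon\le52\,\Psi(X)$. For large trees whose first three rounds of splits are even, no data set gives an OI that excludes a single tree.*

The closest earlier negative results concern the value of the loss on worst-case data. Roy and Pokutta (2016) and Charikar and Chatziafratis (2017) rule out constant factor approximations under the Small Set Expansion hypothesis, and the former also treat polynomial size relaxations. Sun (2026) finds the worst-case gap of a different relaxation, in which the heights of the clusters need not equal their sizes. The lower bounds below concern distances between trees and hold for *all* data, including data for which $X$ is the unique optimum. We know of no published bounds of this kind for the hierarchical OI.

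The main results are Theorems 3 and 4 in Section 3. The lower bounds share one idea, set up in the next section: keep the tree $X$, and randomize the levels at which its clusters merge.

## 2 Preliminaries and random merge times

**The loss and the relaxation.** Trees are rooted and binary, with leaves $[n]=\{1,\dots,n\}$, $n\ge2$. An internal node $v$ merges two clusters $A_v,B_v$ of sizes $a_v\ge b_v$, with ties broken arbitrarily. Put $n_v=a_v+b_v$. For $t=1,\dots,n-1$, *level* $t$ is the partition into maximal clusters of size at most $t$. A tree is identified with the array $X=[x^t_{ij}]$, where $x^t_{ij}=1$ if level $t$ separates $i$ and $j$, and $x^t_{ij}=0$ otherwise.

The polytope $\mathcal P$ of Roy and Pokutta (2016) consists of the arrays $Y$ with entries in $[0,1]$, symmetric in $i,j$ and zero for $i=j$, such that
$$
y^t_{ij}\ge y^{t+1}_{ij},\qquad y^t_{ij}+y^t_{jk}\ge y^t_{ik},\qquad \sum_{j=1}^n(1-y^t_{ij})\le t. \tag{1}
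$$
The last condition is the *spreading* constraint. It implies the versions in which $j$ ranges over a subset.

A *data set* is a symmetric matrix $S\ge0$ with zero diagonal. Define
$$
h_Y(i,j)=1+\sum_t y^t_{ij},\qquad \operatorname{Loss}(S,Y)=\sum_{i,j}S_{ij}h_Y(i,j).
$$
For a tree, $h_X(i,j)$ is the size of the smallest cluster containing $i$ and $j$. Dasgupta (2016) showed that every tree satisfies
$$
\sum_{i<j}h_X(i,j)=\frac{n^3-n}{3}. \tag{2}
$$

**The optimality interval.** The Matrix Hamming distance $d_H$ counts the entries in which two trees differ. It is twice the cluster-cardinality metric of Arslan et al. (2017). For $Y\in\mathcal P$ let
$$
\Delta(X,Y)=2\big(\|X\|_F^2-\langle X,Y\rangle\big)=2\sum_{t,i,j}x^t_{ij}(1-y^t_{ij}).
$$
By (2), all trees have $\|X\|_F^2=n(n-1)(2n-1)/3$. Hence $\Delta(X,Y)=d_H(X,Y)$ when $Y$ is a tree. The SS method returns
$$
\epsilon(S,X)=\max\{\Delta(X,Y):\ Y\in\mathcal P,\ \operatorname{Loss}(S,Y)\le\operatorname{Loss}(S,X)\}. \tag{SS}
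$$

Two conventions differ from the text of Meilă (2020), which describes level $t$ as having $n-t$ clusters and writes the value in (2) for $\|X\|_F^2$. We use the levels of Roy and Pokutta and the corresponding norm. With these choices the loss is Dasgupta's and the Stability Theorem of that paper is valid.

**The spine of a tree.** Descend from the root, always to the child $A_v$. The internal nodes visited form the *spine*. Number them $1,\dots,\ell$ from the bottom up, and label the points so that $A_v=[a_v]$ for each spine node. Thus $a_1=b_1=1$ and $a_{v+1}=n_v$. Define $R_0=0$ and
$$
R_v=\sum_{u=1}^{v}b_u(b_u-1),\qquad \Psi(X)=\sum_{v=1}^{\ell}a_vb_v\sqrt{R_v}.
$$
Then $\Psi(X)=0$ exactly when $X$ is a caterpillar.

**Random merge times.** A *schedule* for $X$ assigns a random time $\tau_v\in\{2,\dots,n\}$ to each internal node, such that no node is ever later than its parent. Let $\tau_{ij}$ be the time of the lowest common ancestor of $i$ and $j$, with $\tau_{ii}=1$. Then $N_i(t)=|\{j:\tau_{ij}\le t\}|$ is the size of the cluster of $i$ at time $t$. The schedule is *admissible* if $\mathbb E N_i(t)\le t$ for all $i,t$.

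**Proposition 1.** *For an admissible schedule, the array $y^t_{ij}=\Pr(\tau_{ij}>t)$ lies in $\mathcal P$ and satisfies*
$$
h_Y(i,j)=\mathbb E\tau_{ij},\qquad \Delta(X,Y)=4\sum_v a_vb_v\,\mathbb E(n_v-\tau_v)_+ .
$$
*If also $\mathbb E\tau_v\le n_v$ for all $v$, then $\epsilon(S,X)\ge\Delta(X,Y)$ for every data set $S$.*

**Proof.** In each outcome the relations $\tau_{ij}\le t$ define nested partitions. This gives the first two conditions of (1), and admissibility gives the third. The formula for $h_Y$ is the tail sum for an expectation.

Node $v$ is the lowest common ancestor of $2a_vb_v$ ordered pairs, and $\sum_{t<n_v}\Pr(\tau_v\le t)=\mathbb E(n_v-\tau_v)_+$. This gives the formula for $\Delta$. Finally, $h_Y\le h_X$ makes $Y$ feasible in (SS) for every $S\ge0$. $\square$

In the other direction, duality supplies the most favorable data.

**Proposition 2.** *Let $E$ be a set of pairs of distinct points. Suppose that $\Delta(X,Y)\le D$ for all $Y\in\mathcal P$ with $h_Y\le h_X$ on $E$. Then $\epsilon(S,X)\le D$ for some data set $S$. The same holds with any polytope containing $X$ in place of $\mathcal P$.*

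**Proof.** Maximizing $\Delta(X,Y)$ under these constraints is a feasible, bounded LP. By LP duality there are multipliers $\lambda_{ij}\ge0$ such that
$$
\Delta(X,Y)\le D+\sum_{\{i,j\}\in E}\lambda_{ij}\big(h_Y(i,j)-h_X(i,j)\big)\qquad\text{for all }Y\in\mathcal P.
$$
Take $S_{ij}=S_{ji}=\lambda_{ij}$ on $E$, and zero elsewhere. $\square$

## 3 Limits of the Sublevel Set method

**The OI always contains a caterpillar.** We begin with the simplest schedule.

**Theorem 2.** *For every tree $X$ and every data set $S$,*
$$
\epsilon(S,X)\ge2\sum_v a_vb_v(b_v-1),
$$
*where the sum runs over all internal nodes. The OI contains the caterpillar $T$ with clusters $[2],[3],\dots,[n]$.*

**Proof.** Let the $\tau_v$ be independent and uniform on $\{a_v+1,\dots,n_v\}$. A child of $v$ has time at most $a_v$, so this is a schedule.

Fix $i,t$, and let $v$ be the lowest ancestor of $i$ with $n_v>t$. All higher ancestors have times greater than $t$. If $t\le a_v$, the cluster of $i$ at time $t$ is the child of $v$ containing $i$, which has size at most $t$. Otherwise
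$$
\mathbb EN_i(t)\le a_v+b_v\Pr(\tau_v\le t)=t.
$$
So the schedule is admissible. Since $\tau_v\le n_v$ and $\mathbb E(n_v-\tau_v)=(b_v-1)/2$, Proposition 1 gives the bound.

At level $t$, the only cluster of $T$ that can have more than one point is $[t]$. If $v$ is the spine node with $a_v\le t<n_v$, then level $t$ of $X$ cuts $[t]$ into parts of sizes $a_v$ and $t-a_v$. Therefore
$$
d_H(X,T)=4\sum_{v=1}^{\ell}\sum_{t=a_v}^{n_v-1}a_v(t-a_v)=2\sum_{v=1}^{\ell}a_vb_v(b_v-1)\le\epsilon(S,X).\qquad\square
$$

The labels inside each $B_v$ are arbitrary, so $T$ retains nothing of the structure of these clusters.

**The smallest attainable OI.** In the preceding schedule, each node with $b_v\ge2$ merges earlier than necessary on average. This slack can instead be passed up the spine, where it makes the later merges uncertain as well. Doing so gives the correct order of magnitude for every tree.

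**Theorem 3 (Smallest OI of a tree).** *For every tree $X$,*
$$
\tfrac25\,\Psi(X)\ \le\ \inf_{S}\ \epsilon(S,X)\ \le\ 52\,\Psi(X).
$$
*The upper bound is met by some data set $S$.*

**Proof of the lower bound.** Call an interval $\{u,\dots,w\}$ of spine nodes a *run* if $b_v\le a_u$ for all its nodes $v$. Fix a partition of the spine into runs, to be chosen in Step 4.

*Step 1: the schedule.* For $v$ in the run $\{u,\dots,w\}$, put $R'_v=R_v-R_{u-1}$. Let $\sigma_v\ge1$ solve $\sigma_v(\sigma_v-1)=R'_v$. For $u\le v<w$, independently link $v$ to $v+1$ with probability
$$
q_v=\frac{\sigma_v-1}{\sigma_{v+1}+b_{v+1}-1}\in[0,1).
$$
The links divide each run into *groups* of consecutive nodes. All nodes of a group $\{f,\dots,g\}$ receive one common time, uniform on $\{a_f+1,\dots,n_g\}$. Each node off the spine receives its own size as its time.

Times increase from one group to the next. For $v$ in the group $\{f,\dots,g\}$, the cluster $B_v$ is complete at time $b_v\le a_u\le a_f<\tau_v$. So this is a schedule.

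*Step 2: admissibility.* Condition on the links and fix $t$. Exactly one group has $a_f\le t<n_g$. Lower groups have merged by time $t$, and higher groups have not. This group has merged with probability $p=(t-a_f)/(n_g-a_f)$.

If $i>n_g$, the cluster of $i$ is a leaf or an off-spine cluster of size at most $t$. If $i\le n_g$, its cluster is $[n_g]$ with probability $p$. Otherwise it is one of $A_f,B_f,\dots,B_g$, and so has size at most $a_f$. Thus
$$
\mathbb EN_i(t)\le pn_g+(1-p)a_f=t.
$$

*Step 3: the mean and the spread of $\tau_v$.* Let $\{f,\dots,g\}$ be the random group of $v$, and put $L_v=n_v-a_f$ and $M_v=n_g-n_v$. These depend on disjoint sets of links, so they are independent. Given them, $\tau_v-n_v$ is uniform on $\{1-L_v,\dots,M_v\}$. We claim that
$$
\mathbb EL_v=\sigma_v,\qquad \mathbb EM_v\le\sigma_v-1. \tag{3}
$$

For the first claim, $L_u=b_u=\sigma_u$ and $\mathbb EL_{v+1}=b_{v+1}+q_v\mathbb EL_v$. The identity
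$$
(\sigma_{v+1}-b_{v+1})(\sigma_{v+1}+b_{v+1}-1)=R'_{v+1}-b_{v+1}(b_{v+1}-1)=\sigma_v(\sigma_v-1)
$$
gives $q_v\sigma_v=\sigma_{v+1}-b_{v+1}$, which completes the induction. For the second claim, $M_w=0$, and downward induction gives
$$
\mathbb EM_v=q_v(b_{v+1}+\mathbb EM_{v+1})\le\sigma_v-1.
$$

By (3), $\mathbb E\tau_v-n_v=\frac12\mathbb E(M_v-L_v+1)\le0$, as Proposition 1 requires. Next, the function
$$
\frac{L(L-1)}{L+M}=L-M-1+\frac{M(M+1)}{L+M}
$$
is convex in each variable separately on $L\ge1$, $M\ge0$, and is nonincreasing in $M$. By independence we can apply Jensen's inequality to one variable at a time:
$$
\mathbb E(n_v-\tau_v)_+=\mathbb E\frac{L_v(L_v-1)}{2(L_v+M_v)}\ge\frac{\sigma_v(\sigma_v-1)}{2(2\sigma_v-1)}=\frac{R'_v}{2\sqrt{1+4R'_v}}\ge\sqrt{\frac{R'_v}{18}}.
$$
The last step uses that $R'_v$ is either $0$ or at least $2$. Hence every partition into runs gives, for all $S$,
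$$
\epsilon(S,X)\ge\frac4{\sqrt{18}}\sum_{v=1}^{\ell}a_vb_v\sqrt{R'_v}. \tag{4}
$$

*Step 4: choosing the runs.* Since $b_v\le a_v$, we have $b_v^2\le(n_v^2-a_v^2)/3$. Summing gives $R_{u-1}\le a_u^2/3$, and so $R_u\le\frac43a_u^2$. Consequently,
$$
v>u\ \text{ and }\ b_v>a_u\quad\Longrightarrow\quad R_v\ge R_u+a_u^2\ge\tfrac74R_u. \tag{5}
$$

We use the standard device of a randomly shifted geometric scale. Let $\kappa=7/4$, and let $\xi$ be uniform on $[0,1)$. The nodes with $R_v=0$ form one run. Partition the others by the value of $\lfloor\log_\kappa R_v+\xi\rfloor$. Each class is an interval, and is a run by (5).

The fractional part $\theta_v$ of $\log_\kappa R_v+\xi$ is uniform on $[0,1)$. If the run of $v$ starts at $u$, then $R_{u-1}\le\kappa^{-\theta_v}R_v$. By concavity,
$$
R'_v\ge(1-\kappa^{-\theta_v})R_v\ge\tfrac37\theta_vR_v.
$$
Average (4) over $\xi$ and use $\mathbb E\sqrt{\theta_v}=2/3$. This gives $\epsilon(S,X)\ge\frac{8}{3\sqrt{42}}\Psi(X)\ge\frac25\Psi(X)$. $\square$

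**Proof of the upper bound.** Let $Y\in\mathcal P$ satisfy $h_Y(1,j)\le h_X(1,j)$ for all $j$. By Proposition 2, it suffices to show that $\Delta(X,Y)\le52\Psi(X)$.

Write $z^t_{ij}=1-y^t_{ij}$. Put $\rho_1=0$, and $\rho_s=R_v$ when $s\in B_v$ for a spine node $v$. For $s<n$ define $e_s=\sum_{i\le s}y^s_{1i}$. We first show that
$$
\sum_{j>s}z^s_{1j}\le e_s\le\sqrt{\rho_s}. \tag{6}
$$
The left inequality is the spreading constraint for point $1$ at level $s$.

For the right one, let $G(t)=\sum_{i\le s}y^t_{1i}$. The numbers $h_X(1,i)-i$, for $i\in B_v$, are $b_v-1,\dots,1,0$. Therefore
$$
\sum_tG(t)\le\sum_{i\le s}\big(h_X(1,i)-1\big)\le\binom s2+\frac{\rho_s}2.
$$
For $t\le s$, spreading and monotonicity give $G(t)\ge\max(s-t,e_s)$. As $e_s\le s$,
$$
\sum_tG(t)\ge\binom s2+\sum_{r=0}^{s-1}(e_s-r)_+\ge\binom s2+\frac{e_s^2}2.
$$
This proves (6).

By monotonicity and the triangle inequality,
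$$
z^t_{ij}\le z^s_{ij}\le y^s_{1i}+z^s_{1j}\qquad\text{whenever }t\le s. \tag{7}
$$
Now $\Delta(X,Y)/4$ is the sum of $z^t_{ij}$ over the triples with $i<j$ and $t<h_X(i,j)$. We split this sum in two.

*Triples with $t\ge j$.* If $j\in B_v$, then $t<n_v$. The number of such triples with $j\in B_v$ is at most $n_vb_v(b_v-1)/2\le a_vb_v\sqrt{R_v}$. So these triples contribute at most $\Psi(X)$ in total.

*Triples with $t<j$.* Apply (7) with $s=\max(t,\lfloor(i+j)/2\rfloor)$, so that $i\le s<j$. Fix $s$ and one of the two points $i,j$. At most $2s$ triples have $\lfloor(i+j)/2\rfloor=s$. The others have $t=s$ and $i+j<2s$, and there are at most $s$ of them.

Thus each $y^s_{1i}$ with $i\le s$, and each $z^s_{1j}$ with $j>s$, is used at most $3s$ times. By (6), these triples contribute at most
$$
6\sum_{s<n}s\sqrt{\rho_s}\le6\sum_{v=1}^{\ell}n_vb_v\sqrt{R_v}\le12\,\Psi(X).
$$
Adding the two parts gives $\Delta(X,Y)\le4\cdot13\,\Psi(X)$. $\square$

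In particular, some data set gives $\epsilon=0$ if and only if $X$ is a caterpillar. This exception is fragile. The tree with $b_2=2$ and all other $b_v=1$ is at distance $8$ from a caterpillar, yet its smallest OI has radius $\Theta(n^2)$.

**Corollary 1.** *Let $K\ge2$ and $b=n/K\ge2$ be integers. Over all data sets, and all trees with $K$ disjoint clusters of size $b$, the smallest OI has radius $\Theta(n^3/\sqrt K)$.*

**Proof.** One of the $K$ clusters contains point $1$. For each spine node above it, $B_v$ is a union of some of the others. So $R_v\ge(b-1)(n_v-b)\ge bn_v/4$. Since $a_v\ge n_v/2$, summing over these nodes gives
$$
\Psi(X)\ge\frac{\sqrt b}4\sum_v b_vn_v^{3/2}\ge\frac{\sqrt b}4\int_b^n x^{3/2}\,dx=\Omega(n^3/\sqrt K).
$$
If the clusters are attached one at a time, then $\Psi(X)=O\big(b^3\sum_{r\le K}r^{3/2}\big)=O(n^3/\sqrt K)$. Apply Theorem 3. $\square$

**Trees for which the OI excludes nothing.** For balanced trees, Theorem 3 gives a radius of order $n^3$, which is also the order of the diameter. Whether the OI says anything then depends on the constants.

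**Theorem 4 (Vacuous OI).** *Let $n=8m$ with $m\ge32$. Suppose $X$ splits the points into equal halves, then equal quarters, then equal eighths, and is arbitrary inside the eighths. Then for every data set $S$ and every tree $T$,*
$$
d_H(X,T)<199\,m^3<200\,m^3<\epsilon(S,X).
$$

**Proof.** *The distance to any tree.* Let $p(t)$ be the sum of the squared cluster sizes at level $t$ of $T$, and put
$$
Q(s)=\sum_{t<s}p(t)=\sum_{i,j}\big(s-h_T(i,j)\big)_+.
$$
Only pairs inside a maximal cluster of size $c\le s$ contribute to $Q(s)$. By (2), such a cluster contributes
$$
sc^2-\frac{2c^3+c}3\le c\Big(sc-\frac{2c^2}3\Big)\le\frac{3cs^2}8.
$$
Hence $Q(s)\le3ms^2$, and also $Q(n)\le n^3/3$.

If level $t$ of $X$ has $K_t$ clusters, then by Cauchy–Schwarz it separates at most $c^2(1-1/K_t)$ ordered pairs of any set of size $c$. Here $K_t$ equals $8,4,2$ on the ranges $[m,2m)$, $[2m,4m)$, $[4m,8m)$. For $t<m$ we bound $1-1/K_t$ by $1$. This gives
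$$
\begin{aligned}
d_H(X,T)&\le2\sum_tp(t)(1-1/K_t)\\
&\le Q(8m)+\tfrac12Q(4m)+\tfrac14Q(2m)+\tfrac14Q(m)\\
&\le\big(\tfrac{512}3+24+3+\tfrac34\big)m^3<199\,m^3.
\end{aligned}
$$

*The radius.* Put $\alpha=0.7$ and $\beta=0.92$. Let $U$ be uniform on $(0,1]$, and define $s_1\le s_2\le s_3$ as follows.

| | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|
| $U\le\alpha$ | $1+U$ | $1+\beta+2U$ | $1+\beta+2\alpha+4U$ |
| $\alpha<U\le\beta$ | $1+U$ | $1+\beta+6U$ | $1+\beta+6U$ |
| $\beta<U$ | $1+7U$ | $1+7U$ | $1+7U$ |

For $r=1,2,3$, give the nodes of size $2^rm$ the time $\lceil ms_r\rceil\in(m,n]$. Give every other node its own size as its time. This is a schedule.

The table contains five distinct linear expressions, and their ranges partition $(1,8]$. Give $s_1,s_2,s_3$ the weights $1,2,4$. The slope of each expression equals the total weight of the variables that use it. Therefore
$$
1+\Pr(s_1\le s)+2\Pr(s_2\le s)+4\Pr(s_3\le s)=s\qquad(1\le s\le8).
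$$
Taking $s=t/m$ shows that $\mathbb EN_i(t)=t$ for $t\ge m$. For $t<m$ the clusters are those of $X$. So the schedule is admissible.

Integration gives the exact values
$$
\begin{aligned}
\mathbb Es_1&=\tfrac32+3(1-\beta^2)=1.9608, & \mathbb E(2-s_1)_+&=\beta-\tfrac12\beta^2=0.4968,\\
\mathbb Es_2&=\tfrac92+\tfrac12\beta^2-2\alpha^2=3.9432, & \mathbb E(4-s_2)_+&=\alpha(3-\beta-\alpha)=0.966,\\
\mathbb Es_3&=\mathbb Es_2+3\alpha^2=5.4132, & \mathbb E(8-s_3)_+&=2.5868.
\end{aligned}
$$
Rounding adds less than $1$ to each time. Since $m\ge32$, we get $\mathbb E\lceil ms_r\rceil\le2^rm$ for each $r$.

The sums of $a_vb_v$ over the three kinds of nodes are $4m^2$, $8m^2$ and $16m^2$. Proposition 1 now gives
$$
\epsilon(S,X)\ge16m^3\Big(0.4968+2(0.966)+4(2.5868)-\frac7m\Big)=16m^3\Big(12.776-\frac7m\Big)>200\,m^3.\qquad\square
$$

Three rounds of even splits cannot be replaced by two.

**Proposition 3.** *Let $n=4m$ be a sufficiently large power of two. Let $X$ split evenly twice and be a caterpillar on each quarter. Then for some data set the OI excludes a tree.*

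**Proof.** Let $Y\in\mathcal P$ satisfy $h_Y\le h_X$. The spine may be chosen to run through any quarter, and then $\rho_s=0$ for $s\le m$. By (6) and (7), $z^t_{ij}=0$ whenever $t\le m$ and $x^t_{ij}=1$. Also $e_m=0$, so by (1) we have $z^t_{ij}=1$ inside each quarter for $t\ge m$.

Fix $i$. Let $\mu(t)$ and $\nu(t)$ be the sums of $z^t_{ij}$ over $j$ in the sibling quarter and in the opposite half, respectively. Then $\mu(t)+\nu(t)\le(t-m)_+$. Moreover, $h_Y\le h_X$ gives $\sum_t\mu(t)\ge2m^2$. Hence
$$
\sum_{t,j}x^t_{ij}z^t_{ij}=\sum_{t<2m}\mu(t)+\sum_t\nu(t)\le\frac{m^2}2+\Big(\frac{9m^2}2-2m^2\Big)=3m^2.
$$
So $\Delta(X,Y)\le24m^3$. By Proposition 2, $\epsilon(S,X)\le24m^3$ for some $S$.

Now let $T$ be a complete binary tree with uniformly random labels. On the ranges $[1,m)$, $[m,2m)$, $[2m,4m)$, it separates a given pair with probability at least $\frac78,\frac34,\frac12$. Summed over the same ranges, the numbers of ordered pairs of distinct points that $X$ keeps together are $\frac43m^3$, $4m^3$, $16m^3$, up to $O(m^2)$. Thus $\mathbb E\,d_H(X,T)\ge\frac{73}3m^3-O(m^2)>24m^3$. $\square$

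**Stronger relaxations.** Each array built from a schedule is an average of arrays of nested partitions. So Theorems 2–4 remain true after adding to (1) any convex constraints valid for all sequences of nested partitions. The upper bound persists because the feasible set only shrinks. One such constraint is that each matrix $[1-y^t_{ij}]$ be positive semidefinite, which gives the SDP of Charikar and Chatziafratis (2017).

Those authors ask about exact recovery on stable instances, by analogy with the integrality of the Max-Cut SDP. If all similarities between distinct points are positive and $X$ is not a caterpillar, the array in the proof of Theorem 2 has strictly smaller loss than $X$. So $X$ is not an optimal solution of their SDP, however stable the instance.

Another natural repair is to impose identity (2) on $h_Y$, or even to require $h_Y$ to lie in the convex hull of the matrices $h_T$ of trees. An obstruction of order $n^3$ survives both.

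**Proposition 4.** *For a non-root internal node $v$ whose sibling has size $c_v$, let $\omega_v=\min(b_v-1,c_v)$. At the root let $\omega_v=0$. Some admissible schedule gives an array $Y$ with*
$$
h_Y=h_X,\qquad \Delta(X,Y)=\sum_va_vb_v\omega_v.
$$
*For the trees of Theorem 4, this is at least $\frac5{128}n^3-O(n^2)$.*

**Proof.** Let $U_v$ be uniform on $\{0,\dots,\omega_v\}$, and let $\eta$ be one fair random sign, all independent. Put $\tau_v=n_v+\eta U_v$.

Given $\eta=-1$, each $\tau_v$ lies in $(a_v,n_v]$ and stochastically dominates its counterpart in Theorem 2. Given $\eta=1$, it lies between $n_v$ and the size of the parent, and equals $n$ at the root. In both cases we have an admissible schedule, so the mixture is admissible too.

Finally, $\mathbb E\tau_v=n_v$ and $\mathbb E(n_v-\tau_v)_+=\omega_v/4$, and Proposition 1 gives both formulas. For the trees of Theorem 4, the six nodes of sizes $2m$ and $4m$ contribute $20m^3-12m^2$. $\square$

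These constructions work because (1) bounds cluster sizes only on average. They are excluded by a special case of the tree inequalities of capacitated graph partitioning (Ferreira et al., 1996):
$$
y^t_{ij}+\sum_{k\in W}\min(y^t_{ik},y^t_{jk})\ge1\qquad\text{for } i\ne j,\ \ W\subseteq[n]\setminus\{i,j\},\ \ |W|=t-1. \tag{8}
$$
Trees satisfy (8), because no cluster at level $t$ has $t+1$ points. These constraints are polyhedral, and a violated one can be found in polynomial time by sorting.

**Proposition 5.** *If (8) is added to (SS), then every tree $X$ has a data set with $\epsilon=0$.*

**Proof.** By Proposition 2, it suffices to show that $h_Y\le h_X$ forces $Y=X$. Suppose inductively that $Y$ agrees with $X$ on the pairs inside $A_v$ and inside $B_v$.

Take $i\in A_v$, $j\in B_v$, $t=n_v-1$ and $W=(A_v\cup B_v)\setminus\{i,j\}$. Every minimum in (8) vanishes, so $y^t_{ij}=1$. By monotonicity the same holds at all lower levels. Then $h_Y(i,j)\le n_v$ forces the entries at all higher levels to be zero. $\square$

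## 4 Conclusion

With the spreading LP or SDP, the shape of a tree limits the guarantee it can receive. The smallest attainable radius is $\Theta(\Psi(X))$. For trees with at least 256 leaves and three rounds of even splits, the guarantee is vacuous on every data set. Proposition 5 shows that this limit comes from the relaxation, and that a tractable strengthening removes it for suitably chosen data.

The constants in Theorem 3 were not optimized, and the data in its upper bound need not make $X$ optimal. It remains open how small an OI the constraints (8) give on noisy data.
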